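# Identifiability and averaged projected Robbins-Monro estimation for nonparametric mixtures of truncated spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a point cloud spread around an unknown number of spheres, which may be truncated and may intersect. Within each component, the distance to the center and the direction are independent, and both have unknown distributions. We prove that this mixture is identifiable in every dimension $d\ge2$ if the centers are distinct, the distances are bounded away from zero and infinity, and the directions have almost everywhere continuous densities. No symmetry or parametric form is required. For piecewise smooth densities and almost every position of the centers, we then construct a projected Robbins-Monro algorithm and an averaged version of it. The procedure finds the number of spheres and gives asymptotically normal estimators of the centers, radii and weights, with mean squared error of order $1/n$.

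**Keywords.** Sphere fitting, Nonparametric mixtures, Identifiability, Projected Robbins-Monro algorithm, Averaging.

## 1. Introduction

A depth sensor usually records several objects at once. It sees only part of each surface, samples that part unevenly, and does not say which point comes from which object. Extracting spheres from such data is therefore a mixture problem with truncated components.

Brazey and Portier [5] fitted a parametric spherical mixture to depth images. Godichon-Baggioni and Portier [10] then studied a single truncated sphere, $X=\mu+rWU_\Omega$, where $U_\Omega$ is uniform on a part $\Omega$ of the unit sphere and independent of the noise $W$. They proved the consistency, the rate in quadratic mean and the asymptotic normality of an averaged projected Robbins-Monro algorithm, for moderate truncation and noise. Their paper ends by asking for a stochastic algorithm with convergence results for finite mixtures. To our knowledge, this question has remained open. An EM algorithm for ellipsoidal mixtures is given in [4], with rates for a single complete ellipsoid. Capitao-Miniconi and Gassiat [7] allow an unknown directional density and unknown additive noise, for a single sphere.

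When the noise and the visible parts are unknown, it is not even clear that the distribution of the data determines the spheres. Identifiability theorems for related mixtures use symmetry [3, 12, 15], separation [2], low-dimensional affine supports with parametric noise [8], or at least three conditionally independent coordinates [1, 11]. A truncated sphere need not have any symmetry, and it offers only two independent quantities, the distance and the direction. With two independent coordinates common to all components, identifiability fails [11].

Here each component has its own polar coordinates, and we show that this restores identifiability. With probability $p_k$, the observation is

$$X=\mu_k+r_kW_kU_k,\qquad k=1,\dots,K,\tag{1.1}$$

where the positive variable $W_k$ and the unit vector $U_k$ are independent. Our first result is that the law of $X$ determines $K$ and every component, however much the components overlap. Our second result answers the question of [10] for bounded noise and spheres in general position, without assuming uniform directions. The estimators converge at the parametric rate although $2K$ densities are unknown.

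Several of our tools are borrowed. Gaining smoothness by integrating a functional equation is classical [17], and the linearization by Kähler differentials is due to Johnson [18]. Stochastic gradients for kernel distances appear in [6]. Our averaging step combines the idea of [20] with the online one-step correction of [21]. The new ingredients are a linear independence theorem for polar products with distinct centers (Proposition A.1) and the stability inequality deduced from it (Proposition 3.1).

Section 2 describes the model and states the identifiability theorem. The algorithms are defined in Section 3 and their convergence is stated in Section 4. The proofs are in the appendices.

## 2. Framework and assumptions

Let $d\ge2$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with its surface measure. Let $\alpha$ be a distribution with compact support in $(0,\infty)$ and $\beta$ a distribution on $\mathbb S$. Their *polar product* about $y\in\mathbb R^d$ is defined by

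$$\langle\alpha\otimes_y\beta,\varphi\rangle=\langle\alpha\otimes\beta,\ (\rho,u)\mapsto\varphi(y+\rho u)\rangle .$$

We call $\alpha$ the radial factor and $\beta$ the angular factor. Let $a_k$ be the law of $r_kW_k$, and let $b_k$ be $p_k$ times the law of $U_k$. We identify measures with their densities when these exist. The law of $X$ is

$$P=\sum_{k=1}^Ka_k\otimes_{\mu_k}b_k .\tag{2.1}$$

As in [10], the radius to be estimated is $r_k^\star=r_k\mathbb E[W_k]$. We set $\theta=(\mu_k,r_k^\star,p_k)_{k\le K}$.

- **Assumption [A1].** The centers are distinct and the weights are positive. Each $a_k$ has compact support in $(0,\infty)$. Each $b_k$ has a density that is continuous almost everywhere.

**Theorem 2.1.** *A probability measure has at most one representation (2.1) satisfying [A1], up to the order of the components. Thus $P$ determines $K$, the centers, the weights, the radial laws and the directional laws.*

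**Remark 2.1.** The radial laws may be singular. The centers must be distinct, because about a common center

$$a_1\otimes b_1+a_2\otimes b_2=(a_1+ta_2)\otimes b_1+a_2\otimes(b_2-tb_1).$$

For estimation we fix a bound $M$, which may be as large as desired, and put $J=[1/M,M]$. A function on $\mathbb R$ or $\mathbb S$ is *regular* if it takes values in $[0,M]$ and is locally $M$-Lipschitz outside a closed set whose $t$-neighborhood has measure at most $Mt$ for all $t\in(0,1]$.

- **Assumption [A2].** (i) The densities $a_k$ and $b_k$ are regular, $a_k$ is supported in $J$, $p_k\ge1/M$, $\|\mu_k\|\le M$, and $\|\mu_k-\mu_j\|\ge1/M$ for $j\ne k$. (ii) Each $a_k$ and each $b_k$ is $C^\infty$ on a dense open set.

- **Assumption [A3].** The support of $a_k$ is an interval $[\rho_k^-,\rho_k^+]$. Wherever several of the spheres $\|x-\mu_k\|=\rho_k^\pm$ meet, their normals are linearly independent and no two are orthogonal.

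**Remark 2.2.** For given intervals, [A3] holds for almost every $(\mu_1,\dots,\mu_K)$. Indeed, orthogonality forces $\|\mu_k-\mu_j\|^2=(\rho_k^\pm)^2+(\rho_j^\pm)^2$. Linear independence follows from the parametric transversality theorem, applied to $(\|x-\mu_k\|^2)_{k\in I}$ for each set of indices $I$. The assumption places no limit on the truncation, the thickness of the shells or their overlap.

**Example 2.1.** Let $W_k$ be uniform on $[1-\delta_k,1+\delta_k]$ with $0<\delta_k<1$, and let $U_k$ be uniform on $\mathbb S$ or on a convex part of it. This is the mixture version of the first example of [10]. It satisfies [A2] for large $M$.

**Example 2.2.** A distant sensor in direction $e_0$ produces a directional density proportional to $\max(\langle u,e_0\rangle,0)\mathbf 1_{\Omega_k}(u)$, where $\Omega_k$ is the unoccluded part. This density is allowed when $\Omega_k$ has a piecewise smooth boundary.

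## 3. The algorithms

Let $(X_n)$ be independent observations with law $P$. Components are ordered by the values $\langle\mu_k,e\rangle$, where $e$ is a fixed vector for which these values are distinct. Almost every $e$ is suitable.

### 3.1. The Robbins-Monro algorithm

Fix an integer $s>d/2$. Let $\mathcal H$ be the space of families $v=(h_k,\alpha_k,\beta_k)_{k\le K}$, where $h_k\in\mathbb R^d$, $\alpha_k\in H^{-s}(\mathbb R)$ is supported in $J$, and $\beta_k\in H^{-s}(\mathbb S)$. Put

$$\|v\|_t^2=\sum_k\big(\|h_k\|^2+\|\alpha_k\|_{H^t}^2+\|\beta_k\|_{H^t}^2\big).$$

For such families and for distributions, a norm without an index is the Hilbert norm of order $-s$. The Dirac masses $\delta_x$ all have the same finite norm in $H^{-s}(\mathbb R^d)$.

Let $\mathcal W\subset\mathcal H$ be the affine subspace where every radial factor has mass $1$, and let $\mathcal V$ be the subspace where every radial factor has mass $0$. The full parameter is $w^\star=(\mu_k,a_k,b_k)_k\in\mathcal W$. For $w=(y_k,\tilde a_k,\tilde b_k)_k\in\mathcal W$ with $\|w\|_0<\infty$, and for $v\in\mathcal V$, define

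$$P_w=\sum_k\tilde a_k\otimes_{y_k}\tilde b_k,\qquad 
\Gamma_wv=\sum_k\Big(\alpha_k\otimes_{y_k}\tilde b_k+\tilde a_k\otimes_{y_k}\beta_k-h_k\cdot\nabla(\tilde a_k\otimes_{y_k}\tilde b_k)\Big).$$

The operator $\Gamma_w:\mathcal V\to H^{-s}(\mathbb R^d)$ is the linearization of $w\mapsto P_w$. It is bounded, by (B.1) below. The criterion $\frac12\|P_w-P\|^2$ has formal gradient

$$\Phi(w)=\Gamma_w^*(P_w-P)=\mathbb E\big[\Gamma_w^*(P_w-\delta_X)\big],$$

so one observation gives an unbiased estimate of it. The criterion is not convex, but the following local property holds.

**Proposition 3.1.** *Under [A1] to [A3], there are $c,\varepsilon>0$ such that, for all $w\in\mathcal W$ with $\|w-w^\star\|_0\le\varepsilon$ and all $v\in\mathcal V$,*

$$\|\Gamma_wv\|\ge c\|v\|,\qquad\|P_w-P\|\ge c\|w-w^\star\|,\qquad\langle\Phi(w),w-w^\star\rangle\ge c\|w-w^\star\|^2 .$$

### 3.2. The projected Robbins-Monro algorithm

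We use a vanishing fraction of the sample to find the region where Proposition 3.1 applies. Let $\mathcal C$ be the set of parameters of all mixtures satisfying [A2](i), with any number of components, listed with $\langle y_k,e\rangle$ nondecreasing. We check in Appendix C that $\mathcal C$ is compact and that $\|\cdot\|_{1/4}$ is bounded on it by a constant $B$.

Fix any $q\in(0,1)$ and put $m_n=\lfloor n^q\rfloor$. Let $\mathbb P_m$ be the empirical measure of $X_1,\dots,X_m$. Let $\widetilde w_n$ be a measurable minimizer of $\|P_w-\mathbb P_{m_n}\|$ over $\mathcal C$, and let $\widehat K_n$ be its number of components. With $\mathcal W$ formed from $\widehat K_n$ components, set

$$\mathcal K_n=\big\{w\in\mathcal W:\ \|w-\widetilde w_n\|\le m_n^{-1/4},\ \|w\|_{1/4}\le B\big\}.$$

This set is convex and compact in $\mathcal H$. Let $\pi_n$ be the metric projection onto it. The projected algorithm is

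$$\widehat w_{n+1}=\pi_{n+1}\Big(\widehat w_n-\gamma_n\Gamma_{\widehat w_n}^*\big(P_{\widehat w_n}-\delta_{X_{n+1}}\big)\Big),\qquad\gamma_n=c_\gamma n^{-\nu},\tag{3.1}$$

with $c_\gamma>0$ and $\nu\in(1/2,1)$. At $n=1$, and whenever $\widehat K_n\ne\widehat K_{n-1}$, we restart from $\widehat w_n=\widetilde w_n$.

### 3.3. The averaged algorithm

The continuous linear map $Lv=(h_k,\langle\alpha_k,\rho\rangle,\langle\beta_k,1\rangle)_k$ satisfies $Lw^\star=\theta$. In infinite dimension the projection may be active at every step, so we correct the iterates before averaging them. Writing $\Gamma_n=\Gamma_{\widehat w_n}$, put

$$T_n=L\big(\Gamma_n^*\Gamma_n+n^{-1}I\big)^{-1}\Gamma_n^*,\qquad Y_{n+1}=L\widehat w_n+T_n\big(\delta_{X_{n+1}}-P_{\widehat w_n}\big).$$

Let $\tau_n$ be the last restart time up to $n$. We set $\overline\theta_n=L\widehat w_n$ at a restart, and otherwise

$$\overline\theta_{n+1}=\overline\theta_n+\frac1{n+1-\tau_n}\big(Y_{n+1}-\overline\theta_n\big).\tag{3.2}$$

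## 4. Convergence properties

We assume [A1] to [A3] throughout this section. The constants depend on the mixture and on the tuning parameters.

**Theorem 4.1.** *Almost surely, $\widehat K_n=K$ for all large $n$, $\|\widehat w_n-w^\star\|_0\to0$, and $\overline\theta_n\to\theta$.*

In particular, the $2K$ densities are estimated consistently in $L^2$. In the next two theorems, the error is counted as $1$ when $\widehat K_n\ne K$.

**Theorem 4.2.** *For $p\in\{1,2\}$, there is a constant $C$ such that, for all $n\ge1$,*

$$\mathbb E\big[\|\widehat w_n-w^\star\|^{2p}\big]\le Cn^{-p\nu}.$$

Averaging gives the parametric rate. For $K\ge2$, this is the best rate for the weights even when the components are known.

**Theorem 4.3.** *If $\frac{4s+1}{4s+2}<\nu<1$, there is a constant $C$ such that, for all $n\ge1$,*

$$\mathbb E\big[\|\overline\theta_n-\theta\|^2\big]\le C/n .$$

Put $\Gamma=\Gamma_{w^\star}$, $T=L(\Gamma^*\Gamma)^{-1}\Gamma^*$ and $\psi(x)=T(\delta_x-P)$. By Proposition 3.1, $\psi$ is well defined and bounded.

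**Theorem 4.4.** *Under the same condition on $\nu$,*

$$\sqrt n\,(\overline\theta_n-\theta)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,\Sigma),\qquad\Sigma=\mathbb E\big[\psi(X)\psi(X)^T\big].$$

*The empirical covariance matrix of $Y_{\tau_n+1},\dots,Y_n$ converges almost surely to $\Sigma$.*

## 5. Conclusion

Independence of distance and direction is enough to identify a mixture of spheres with distinct centers, under the mild condition [A1]. For piecewise smooth densities and spheres in general position, it also gives a recursive estimator with the rate and the normal limit known for one sphere.

The proofs use bounded noise, so they cover the Gaussian profile of [5] only after its tails are cut off. The preliminary estimate requires a global minimization, and the iterates are functions. We have not studied their discretization or numerical cost, and we do not claim that $\Sigma$ is the smallest possible covariance.

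## Appendix A. Linear independence and proof of Theorem 2.1

For distinct centers $\mu_1,\dots,\mu_K$, write $\rho_k(x)=\|x-\mu_k\|$ and $u_k(x)=(x-\mu_k)/\rho_k(x)$. As a generalized function,

$$\alpha\otimes_{\mu_k}\beta=\rho_k^{1-d}\alpha(\rho_k)\beta(u_k).$$

Let $\mathcal G_k$ be the open set of points, other than the centers, where no $u_j$ with $j\ne k$ is parallel or orthogonal to $u_k$. On each sphere centered at $\mu_k$, this removes finitely many points and hyperplane sections. On the rest of that sphere, $u_j$ is a local diffeomorphism and $\rho_j$ is a submersion. This gives the following property.

**(G)** *On every sphere centered at $\mu_k$, the set $\mathcal G_k$ has full measure. Requiring in addition that $\rho_j$ and $u_j$, $j\ne k$, lie in prescribed dense open sets leaves a dense open subset of that sphere.*

For $\zeta\in C_c^\infty(\mathcal G_k)$, define a distribution $A_\zeta F$ on $\mathbb R$ by $\langle A_\zeta F,\phi\rangle=\langle F,\zeta\,\phi(\rho_k)\rangle$. The map $A_\zeta$ is bounded from $H^{-s}(\mathbb R^d)$ to $H^{-s}(\mathbb R)$.

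**Lemma A.1.** *Let $j\ne k$ and $g=A_\zeta(\alpha\otimes_{\mu_j}\beta)$.*

*(a) If $\alpha(\rho_j)$ or $\beta(u_j)$ is smooth near the support of $\zeta$, then $g$ is smooth. If that factor is fixed, $g$ remains uniformly bounded when the other factor ranges over a bounded subset of $H^{-s}$ and $\mu_j$ is moved slightly.*

*(b) For the total variation norm, and for each $C^m$ norm, the norm of $g$ is at most $C\|\beta\|_{L^1}$ times that of $\alpha$.*

*Proof.* By a partition of unity, we may assume that $\zeta$ has small support. There $(\rho_k,u_j)$ is a coordinate system, since $\langle u_j,u_k\rangle\ne0$. Hence

$$g(\rho)=\big\langle\beta,\ \omega(\rho,\cdot)\,\alpha(t(\rho,\cdot))\big\rangle$$

with $\omega$ and $t$ smooth and $\omega$ compactly supported. This proves (a) for smooth $\alpha$, and the $C^m$ bound in (b).

Since $u_j$ and $u_k$ are not parallel, $(\rho_k,\rho_j)$ can also be completed to a coordinate system. For smooth $\beta$, integrating out the other coordinates gives $g(\rho)=\langle\alpha,\omega_\beta(\rho,\cdot)\rangle$ with a smooth compactly supported kernel. All these kernels depend smoothly on $\mu_j$, which completes (a). The total variation bound follows directly from the definition. ∎

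**Proposition A.1.** *For each $k$, let $F_k$ be a finite sum of polar products about $\mu_k$. Suppose that every radial factor has compact support in $(0,\infty)$ and is $C^\infty$ on a dense open set. If $\sum_kF_k=0$, then each $F_k$ vanishes on $\{u_k\in V_k\}$ for some dense open set $V_k\subset\mathbb S$.*

The proof uses the following classical facts. All fields have characteristic zero.

- **(F1)** In a ring of differential polynomials in finitely many unknowns over a differential field, every increasing chain of radical differential ideals is stationary. This is the Ritt-Raudenbush theorem [19, Chapter III].

- **(F2)** Let $\mathbb F_0\subset\mathbb F_1\subset\mathbb F$ be fields. Elements of $\mathbb F_1$ are algebraically dependent over $\mathbb F_0$ if and only if their differentials in $\Omega_{\mathbb F_1/\mathbb F_0}$ are linearly dependent. The map $\mathbb F\otimes_{\mathbb F_1}\Omega_{\mathbb F_1/\mathbb F_0}\to\Omega_{\mathbb F/\mathbb F_0}$ is injective [9, Chapter 16]. If the fields are stable under commuting derivations $\partial_1,\dots,\partial_d$, then $\Omega_{\mathbb F/\mathbb F_0}$ is a module over the ring of differential operators $\mathcal D=\mathbb F[\partial_1,\dots,\partial_d]$, with $\partial_i\,\mathrm dg=\mathrm d\,\partial_ig$ [18].

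- **(F3)** A finitely generated $\mathcal D$-module has a characteristic variety $\operatorname{Ch}\subset\overline{\mathbb F}^{\,d}$, which is a cone. For a cyclic module $\mathcal D\omega$, it is the common zero set of the principal symbols of the operators annihilating $\omega$. In a short exact sequence, the variety of the middle term is the union of the other two. If $\operatorname{Ch}\subset\{0\}$, the module has finite dimension over $\mathbb F$ [14, Appendix D].

- **(F4)** Over the ring $\mathbb F_1[\partial]$ of ordinary differential operators, the quotient of a finitely generated module by its torsion submodule is free [16, Chapter 3].

- **(F5)** If a smooth function $\phi$ restricted to $\operatorname{supp}F$ has a local maximum at $x_0$, and $\nabla\phi(x_0)\ne0$, then $(x_0,\nabla\phi(x_0))$ belongs to the analytic wave front set $WF_A(F)$. If a differential operator with analytic coefficients annihilates $F$, its principal symbol vanishes on $WF_A(F)$ [13, Theorems 8.5.6 and 8.6.1].

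*Proof of Proposition A.1.* We absorb $\rho_k^{1-d}$ into the radial factors.

**Step 1: patches.** Call a nonempty open set $V\subset\mathbb S$ a *patch* for $k$ if the dimension of the span of the angular factors of $F_k$, restricted to $V$, does not decrease on any nonempty open subset of $V$. Every nonempty open set contains a patch, so the union $V_k$ of the patches is open and dense. Over a patch,

$$F_k=\sum_{i=1}^N\alpha_i(\rho_k)\beta_i(u_k),\tag{A.1}$$

where the $\beta_i$ are linearly independent on every nonempty open subset of the patch. The $\alpha_i$ are linear combinations of the original radial factors. Let $\mathcal R_k$ be the finite-dimensional space spanned by the $\alpha_i$ of all patches. We must show that $\mathcal R_k=0$.

Steps 2 to 5 show that the elements of $\mathcal R_k$ are analytic on a dense open set. Fix $k$, a patch $V$ and a nonempty open interval $I\subset(0,\infty)$. It is enough to prove that each $\alpha_i$ in (A.1) is analytic on some subinterval of $I$.

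**Step 2: a differential field.** Choose a nonempty open set $O\subset\{\rho_k\in I,\ u_k\in V\}$, avoiding the centers, on which the radial factors of all the $F_j$ are smooth functions of $x$. Let $\mathbb F_0=\mathbb R(x_1,\dots,x_d,\rho_1,\dots,\rho_K)$. This is a differential field of meromorphic functions on the connected set $\mathbb R^d\setminus\{\mu_1,\dots,\mu_K\}$.

Consider the differential polynomials over $\mathbb F_0$ that vanish on $O$, away from the poles of their coefficients, when evaluated at the radial factors. They form a radical differential ideal, which increases when $O$ shrinks. By (F1), we may shrink $O$ so that it no longer increases. Then a differential polynomial in the radial factors either vanishes identically on $O$ or is nonzero on a dense open subset. These expressions therefore form an integral domain. Let $\mathbb F_1$ be its field of fractions.

Let $\mathcal B$ be the space of distributions defined on dense open subsets of $O$, two of them being identified when they agree on such a subset. It is a vector space over $\mathbb F_1$, on which the $\partial_i$ act by the Leibniz rule. Let $\mathbb F$ be the field of fractions of the symmetric algebra of $\mathcal B$ over $\mathbb F_1$. The derivations extend to $\mathbb F$ and still commute.

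We regard the angular factors $\beta(u_j)$ as elements of $\mathcal B\subset\mathbb F$. The relation $\sum_jF_j=0$ is $\mathbb F_1$-linear in these elements, so it holds in $\mathbb F$.

**Step 3: isolating the component $k$.** View $u_k$ as a point of $\mathbb F_0^d$, and set

$$\mathcal N=\{\omega\in\Omega_{\mathbb F/\mathbb F_0}:\ u_k\notin\operatorname{Ch}(\mathcal D\omega)\}.$$

By (F3), $\mathcal N$ is a submodule. Vector fields with coefficients in $\mathbb F_0$ commute with $\mathrm d$, and this gives two kinds of elements of $\mathcal N$.

- For an angular factor $\beta$ of any $F_j$, the differential $\mathrm d\beta$ is annihilated by $u_j\cdot\nabla$. The symbol of this field at $u_k$ is $\langle u_j,u_k\rangle$, a nonzero element of $\mathbb F_0$.
- For a radial factor $\alpha$ of $F_j$ with $j\ne k$, the differential $\mathrm d\alpha$ is annihilated by $(u_k-\langle u_k,u_j\rangle u_j)\cdot\nabla$. The symbol at $u_k$ is $1-\langle u_k,u_j\rangle^2$, which is also nonzero.

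Applying $\mathrm d$ to $\sum_jF_j=0$ and using (A.1), we obtain $\sum_i\beta_i\,\mathrm d\alpha_i\in\mathcal N$.

The infinitesimal rotations about $\mu_k$ annihilate the $\mathrm d\alpha_i$. So for every product $\Lambda$ of such rotations, including the empty product,

$$\omega_\Lambda:=\sum_i(\Lambda\beta_i)\,\mathrm d\alpha_i\in\mathcal N .$$

For the same reason, the module $\mathcal M=\sum_i\mathcal D\,\mathrm d\alpha_i$ has its characteristic variety in the line spanned by $u_k$. The cone $\operatorname{Ch}(\mathcal D\omega_\Lambda)$ lies in this line and omits $u_k$. By (F3), $\mathcal D\omega_\Lambda$ has finite dimension over $\mathbb F$.

**Step 4: isolating each radial factor.** Put $\partial=u_k\cdot\nabla$ and

$$\mathcal M_1=\sum_i\mathbb F_1[\partial]\,\mathrm d\alpha_i\subset\Omega_{\mathbb F_1/\mathbb F_0}.$$

Both $\mathcal M$ and $\mathcal M_1$ are spanned by the $\mathrm d\alpha_i^{(n)}$, $n\ge0$, so $\mathcal M=\mathbb F\otimes_{\mathbb F_1}\mathcal M_1$ by (F2). Let $\mathcal M_2$ be the quotient of $\mathcal M_1$ by its torsion. By (F4), $\mathbb F\otimes_{\mathbb F_1}\mathcal M_2$ is free over $\mathbb F[\partial]$, so it has no nonzero submodule of finite dimension. Every $\omega_\Lambda$ therefore has image zero in it.

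Take any $\mathbb F_1$-linear form on $\mathcal M_2$, and let $c_i\in\mathbb F_1$ be its value on the class of $\mathrm d\alpha_i$. Then

$$\sum_ic_i\,\Lambda\beta_i=0\quad\text{in }\mathcal B,\qquad\text{for all }\Lambda.\tag{A.2}$$

Suppose that (A.2) has a nonzero solution in $\mathbb F_1^N$. Choose one with as few nonzero entries as possible, one of them equal to $1$. Apply a rotation field to (A.2), or apply $\partial$, which annihilates every $\Lambda\beta_i$. In both cases the differentiated coefficients again solve (A.2). They have fewer nonzero entries, so they vanish.

These vector fields span all directions, so the $c_i$ are constant on some ball. Taking $\Lambda$ to be the identity contradicts the independence of the $\beta_i$. Hence (A.2) has only the zero solution, and every $\mathrm d\alpha_i$ is a torsion element.

**Step 5: analyticity on a dense set.** By (F2), for each $i$ the elements $\alpha_i,\alpha_i',\dots,\alpha_i^{(n)}$ satisfy a nonzero polynomial equation over $\mathbb F_0$ for some $n$. Choose $n$ minimal, and then the degree in $\alpha_i^{(n)}$ minimal. The derivative of the polynomial in its last variable is then a nonzero element of $\mathbb F_1$.

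Choose $x\in O$ where this derivative is nonzero and the coefficients are analytic, and restrict the equation to the ray from $\mu_k$ through $x$. Near $\rho_k(x)$, the implicit function theorem gives

$$\alpha_i^{(n)}=H(\rho,\alpha_i,\dots,\alpha_i^{(n-1)})$$

with $H$ analytic. So $\alpha_i$ is analytic near $\rho_k(x)\in I$. Since $\mathcal R_k$ has finite dimension, all its elements are analytic on one dense open set $I_k$.

**Step 6: the outer edge.** Suppose that, on some patch for $k$, the $\alpha_i$ are not all zero. Let $\rho_0$ be the largest point of the union of their supports. By (G), there is $u_0$ in the patch such that $x_0=\mu_k+\rho_0u_0$ lies in $\mathcal G_k$, with $\rho_j(x_0)\in I_j$ and $u_j(x_0)\in V_j$ for all $j\ne k$.

The $\beta_i$ are independent on every neighborhood of $u_0$, so $x_0\in\operatorname{supp}F_k$. Near $x_0$, this support lies in $\{\rho_k\le\rho_0\}$. By (F5), $(x_0,u_0)\in WF_A(F_k)$.

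On the other hand, near $x_0$ each $F_j$ with $j\ne k$ is a finite sum of analytic functions multiplied by distributions annihilated by $u_j\cdot\nabla$. Since $\langle u_j(x_0),u_0\rangle\ne0$, (F5) gives $(x_0,u_0)\notin WF_A(F_j)$. This contradicts $F_k=-\sum_{j\ne k}F_j$. ∎

*Proof of Theorem 2.1.* Subtract two representations and group the terms by center. This gives $\sum_kF_k=0$, with

$$F_k=\sum_i\alpha_{ki}\otimes_{\mu_k}\beta_{ki}.$$

For each $k$, we choose the $\beta_{ki}$ linearly independent in $L^1(\mathbb S)$ and continuous almost everywhere. The $\alpha_{ki}$ are finite signed measures supported in a common compact interval $I\subset(0,\infty)$.

We first show that they are smooth. By (G), for each $\rho_0\in I$ there are smooth functions on $\mathbb S$, dual to the $\beta_{ki}$, with compact support in $\{u:\mu_k+\rho_0u\in\mathcal G_k\}$. The same functions work for nearby radii. A partition of unity in $\rho$ gives $\zeta_{ki}\in C_c^\infty(\mathcal G_k)$ with $A_{\zeta_{ki}}F_k=\alpha_{ki}$. Therefore

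$$\alpha_{ki}=-\sum_{j\ne k}\sum_{i'}A_{\zeta_{ki}}\big(\alpha_{ji'}\otimes_{\mu_j}\beta_{ji'}\big).$$

Fix $m$, and split each $\beta_{ji'}$ into a smooth function and a remainder of small $L^1$ norm. For the vector $\alpha=(\alpha_{ki})$, the system becomes $\alpha=g+R\alpha$. By Lemma A.1, $g$ is smooth with compact support, and we can make the norm of $R$ at most $1/2$ both in total variation and in $C^m$. Thus $\alpha=\sum_{n\ge0}R^ng$ belongs to $C^m$. Since $m$ is arbitrary, $\alpha$ is smooth.

By Proposition A.1, $F_k$ vanishes over a dense open set $V_k$. A function that vanishes almost everywhere on $V_k$ vanishes at each of its continuity points. So the $\beta_{ki}$ remain independent on $V_k$, and all the $\alpha_{ki}$ are zero.

The two representations thus have the same centers and the same weighted components. The mass and the polar marginals of each component give $p_k$, $a_k$ and $b_k$. ∎

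## Appendix B. A covering lemma and proof of Proposition 3.1

**Lemma B.1.** *Assume [A3]. Let $B_k\subset\mathbb S$ be closed, and let $S_k=\{\mu_k+\rho u:\ \rho\in[\rho_k^-,\rho_k^+],\ u\in B_k\}$. If every point of $\bigcup_kS_k$ belongs to at least two of the $S_k$, then all the $B_k$ are empty.*

*Proof.* Call a *configuration* a nonempty finite family of sets $C_k=D_k+\mathbb R_+e_k$, $k\in I$, with the following properties. The $e_k$ are linearly independent unit vectors, no two of them orthogonal. Each $D_k$ is a closed cone in $e_k^\perp$ containing $0$. Every point of $\bigcup_kC_k$ belongs to at least two of the $C_k$.

Suppose that $\bigcup_kS_k$ is nonempty, and let $x_0$ be a point of maximal norm in it. Put $I=\{k:x_0\in S_k\}$. For $k\in I$, strict convexity shows that $x_0$ is an endpoint of its radial segment in $S_k$. Let $e_k=\pm u_k(x_0)$ point into that segment.

Let $C_k$ be the tangent cone of $S_k$ at $x_0$, that is, the set of limits of $t_n(x_n-x_0)$ with $x_n\in S_k$ and $t_n\to\infty$. Polar coordinates show that it has the form $D_k+\mathbb R_+e_k$. The double covering passes to tangent cones by taking subsequences. By [A3], we obtain a configuration.

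Now take a configuration with $|I|$ minimal, and choose $k\in I$. The vector $e_k$ belongs to some $C_j$ with $j\ne k$. Hence $t=\langle e_k,e_j\rangle$ is positive, and $z=e_k-te_j$ belongs to $C_j$. The set

$$D=\Big(\bigcup_{i\in I}C_i\Big)\cap\Big(z-\sum_{i\in I}\mathbb R_+e_i\Big)$$

is closed and nonempty. It omits $0$, because the coefficient of $e_j$ is at most $-t$ on it.

Let $x$ have minimal norm in $D$, and put $I'=\{i:x\in C_i\}$. For $i\in I'$ we have $\langle x,e_i\rangle\ge0$ and $x-\langle x,e_i\rangle e_i\in D$. Minimality gives $\langle x,e_i\rangle=0$. Since $x$ is a nonzero vector in the span of the $e_i$, $i\in I$, it follows that $I'\ne I$. The tangent cones at $x$ of the $C_i$, $i\in I'$, form a smaller configuration, a contradiction. ∎

*Proof of Proposition 3.1.*

**Step 1: elementary bounds.** In polar coordinates near $J\times\mathbb S$, integrating an $H^s$ function against an $L^2$ function of one variable gives an $H^s$ function of the other. By duality, for $\alpha$ supported in $J$,

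$$\|\alpha\otimes_y\beta\|\le C\min\big(\|\alpha\|\,\|\beta\|_{L^2},\ \|\alpha\|_{L^2}\|\beta\|\big).\tag{B.1}$$

We also have $\|\alpha\otimes_y\beta\|_{L^2}\le C\|\alpha\|_{L^2}\|\beta\|_{L^2}$. So $\Gamma_w$ is continuous in operator norm with respect to the densities in $L^2$, uniformly in the centers. The centers act by translations, which are unitary and strongly continuous. Hence

$$\|w^n-w^\star\|_0\to0\quad\Longrightarrow\quad\Gamma_{w^n}\to\Gamma\ \text{ and }\ \Gamma_{w^n}^*\to\Gamma^*\ \text{ strongly}.\tag{B.2}$$

For $w-w^\star=(h_k,\alpha_k,\beta_k)_k$, we have

$$\tilde a_k\otimes\tilde b_k-a_k\otimes b_k=\alpha_k\otimes\tilde b_k+\tilde a_k\otimes\beta_k-\alpha_k\otimes\beta_k .$$

Since $s\ge2$, every $f\in L^2$ satisfies $\|f(\cdot+h)-f-h\cdot\nabla f\|\le C\|h\|^2\|f\|_{L^2}$. Together with (B.1), these two facts give, for bounded $\|w\|_0$,

$$\|P_w-P-\Gamma_w(w-w^\star)\|\le C\|w-w^\star\|_0\,\|w-w^\star\|.\tag{B.3}$$

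Now $\langle\Phi(w),w-w^\star\rangle=\langle P_w-P,\Gamma_w(w-w^\star)\rangle$. By (B.3), the first inequality of the proposition therefore implies the other two, after decreasing $c$ and $\varepsilon$.

Suppose that the first inequality fails. Then there are $w^n$ and $v^n=(h_k^n,\alpha_k^n,\beta_k^n)_k\in\mathcal V$ with

$$\|w^n-w^\star\|_0\to0,\qquad\|v^n\|=1,\qquad\Gamma_{w^n}v^n\to0 .$$

By continuity in the densities, we may take $w^n=(y_k^n,a_k,b_k)_k$. Along a subsequence, $v^n$ converges weakly to some $v=(h_k,\alpha_k,\beta_k)_k$, and $\Gamma v=0$ by (B.2).

**Step 2: $h_k=0$ and $\alpha_k=0$.** Let $F_k$ be the $k$-th term of $\Gamma v$, and put $g_k=\rho^{1-d}a_k$. In polar coordinates about $\mu_k$,

$$F_k=\rho^{1-d}\alpha_kb_k+g_k\beta_k-g_k'\,\langle h_k,u\rangle b_k-\rho^{-1}g_k\,\langle h_k,\nabla_{\mathbb S}b_k\rangle .\tag{B.4}$$

Fix $k$ and $\rho_0>0$. The density $b_k$ is positive on some open set. By (G) and [A2](ii), we can choose $\zeta=\eta(\rho_k)\chi(u_k)\in C_c^\infty(\mathcal G_k)$ such that $\eta=1$ near $\rho_0$, $\langle b_k,\chi\rangle=1$, and all $a_j(\rho_j)$ and $b_j(u_j)$ with $j\ne k$ are smooth near the support of $\zeta$.

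By Lemma A.1, $A_\zeta F_k=-\sum_{j\ne k}A_\zeta F_j$ is smooth. It follows from (B.4) that $\alpha_k$ is smooth wherever $a_k$ is. Proposition A.1 then applies, and $F_k=0$ over a dense open set $V_k$.

If $h_k\ne0$, the functions $b_k$ and $\langle h_k,u\rangle b_k$ are linearly independent on $V_k$. Test (B.4) against a function in $C_c^\infty(V_k)$ whose integrals against them are $0$ and $1$. This gives $g_k'=(c_1+c_2/\rho)g_k$ on $(0,\infty)$, an equation with no nonzero compactly supported solution. Hence $h_k=0$.

Testing against a function whose integral against $b_k$ is $1$ now shows that $\alpha_k$ is a multiple of $a_k$. Its mass is zero, so $\alpha_k=0$.

**Step 3: $\alpha_k^n\to0$ in norm.** We know that $h_j^n\to0$ for all $j$. Fix $k$ and, for this step, translate so that $y_k^n=\mu_k$. Apply $A_\zeta$ to $\Gamma_{w^n}v^n$, with $\zeta$ as in Step 2. We get

$$\eta\,\alpha_k^n=-\langle\beta_k^n,\chi\rangle\,\eta\,a_k-\sum_{j\ne k}A_\zeta\big(\alpha_j^n\otimes_{y_j^n}b_j+a_j\otimes_{y_j^n}\beta_j^n\big)+o(1)$$

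in $H^{-s}$. By Lemma A.1, the explicit terms on the right are bounded in $L^2$ and have a fixed compact support. So $(\eta\alpha_k^n)_n$ is relatively compact in $H^{-s}$. Its weak limit is zero, so it tends to zero in norm. Covering $J$ by finitely many intervals on which such an $\eta$ equals $1$ gives $\|\alpha_k^n\|\to0$.

**Step 4: $\beta_k^n\to0$ in norm.** By (B.1) and the previous steps,

$$\sum_ka_k\otimes_{y_k^n}\beta_k^n\to0\quad\text{in }H^{-s}.\tag{B.5}$$

Let $B_k$ be the complement of the largest open subset of $\mathbb S$ on which $\beta_k^n\to0$ locally in $H^{-s}$. Define $S_k$ as in Lemma B.1. By (B.1), the $j$-th term of (B.5) tends to zero locally outside $S_j$.

Suppose that a point $x$ belongs to $S_k$ and to no other $S_j$. By (B.5), the $k$-th term also tends to zero in $H^{-s}$ near $x$. Choose $\eta$ supported near $\rho_k(x)$ with $\langle a_k,\eta\rangle=1$, and a cutoff $\chi$ with small support that equals $1$ near $u_k(x)$. Test the $k$-th term against $\eta(\rho)\chi(u)\phi(u)$, in polar coordinates about $y_k^n$, where $\phi$ ranges over the unit ball of $H^s(\mathbb S)$. This gives $\|\chi\beta_k^n\|\to0$, contrary to $u_k(x)\in B_k$.

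Lemma B.1 therefore shows that every $B_k$ is empty. By a partition of unity, $\|\beta_k^n\|\to0$. Thus $\|v^n\|\to0$, which contradicts $\|v^n\|=1$. ∎

## Appendix C. Proofs of Section 4

**The preliminary estimate.** Consider a sequence of regular functions on $\mathbb S$, or on $\mathbb R$ with support in $J$. Along a subsequence, the exceptional sets are empty or converge in Hausdorff distance. By the Arzelà-Ascoli theorem, a further subsequence converges locally uniformly outside the limit set. The limit is regular, and the convergence holds in $L^2$. A mixture in $\mathcal C$ has at most $M$ components, so $\mathcal C$ is a finite union of sets compact for $\|\cdot\|_0$.

At distance $t$, the increments of a regular function are at most $Mt$ outside a set of measure $O(t)$. Its squared Gagliardo seminorm of order $1/4$ is thus at most $C+C\int_0^1t\cdot t^{-3/2}\,dt$. So the bound $B$ exists. Interpolation gives, whenever $\|w\|_{1/4}\le B$,

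$$\|w-w^\star\|_0\le C\|w-w^\star\|^\kappa,\qquad\kappa=\frac1{4s+1}.\tag{C.1}$$

The map $w\mapsto P_w$ is continuous on $\mathcal C$. By Theorem 2.1, $w^\star$ is the only preimage of $P$. Hence, if $w\in\mathcal C$ and $\|P_w-P\|$ is small enough, then $w$ has $K$ components and $\|w-w^\star\|_0\le\varepsilon$. In that case Proposition 3.1 gives $\|w-w^\star\|\le C\|P_w-P\|$.

We have $\|P_{\widetilde w_n}-P\|\le2\|\mathbb P_{m_n}-P\|$ and $\mathbb E\|\mathbb P_m-P\|^2\le C/m$. Define

$$E_n=\big\{\|\mathbb P_m-P\|\le m^{-1/3}\ \text{ for }m=m_n\text{ and }m=m_{n+1}\big\}.$$

This event belongs to $\mathcal F_n=\sigma(X_1,\dots,X_n)$. By the bounded differences inequality,

$$\mathbb P(E_n^c)\le C\exp(-c\,n^{q/3}).\tag{C.2}$$

For all $n$ beyond a deterministic index, the following hold on $E_n$:

$$\widehat K_n=\widehat K_{n+1}=K,\qquad w^\star\in\mathcal K_n\cap\mathcal K_{n+1},\qquad\|\widehat w_n-w^\star\|_0\le Cm_n^{-\kappa/4}\le\varepsilon.\tag{C.3}$$

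The last bound uses $\widehat w_n\in\mathcal K_n$ and (C.1). By (C.2), $E_n$ occurs for all large $n$ almost surely, and the last restart time $\tau$ has finite moments of all orders.

*Proof of Theorem 4.2.* On $\{\widehat K_n=K\}$, put $v_n=\widehat w_n-w^\star$ and $V_n=\|v_n\|^2$. Put $V_n=1$ elsewhere. Let $g_{n+1}$ be the stochastic gradient in (3.1). Both $V_n$ and $g_{n+1}$ are uniformly bounded, because $\|\widehat w_n\|_{1/4}\le B$.

On $E_n$, the projection fixes $w^\star$ and is 1-Lipschitz. With Proposition 3.1, this gives

$$V_{n+1}\le V_n-2\gamma_n\langle g_{n+1},v_n\rangle+C\gamma_n^2,\qquad\mathbb E\big[\langle g_{n+1},v_n\rangle\mid\mathcal F_n\big]\ge cV_n .$$

Take expectations in the first inequality and in its square, and use (C.2) on $E_n^c$. For $p\in\{1,2\}$ and large $n$,

$$\mathbb E[V_{n+1}^p]\le(1-c\gamma_n)\mathbb E[V_n^p]+C\gamma_n^2\,\mathbb E[V_n^{p-1}]+C\gamma_n^4 .$$

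Since $\nu<1$, we have $\gamma_{n+1}^p/\gamma_n^p=1-o(\gamma_n)$. Induction on $n$ gives $\mathbb E[V_n]\le C\gamma_n$, and then $\mathbb E[V_n^2]\le C\gamma_n^2$. ∎

*Proof of Theorems 4.1, 4.3 and 4.4.*

**The correction operator.** We always have $\|T_n\|\le C\sqrt n$, so $\|Y_{n+1}\|\le C\sqrt n$. On $E_n$, for large $n$, the operators $\Gamma_n^*\Gamma_n+n^{-1}I$ are uniformly bounded below by Proposition 3.1.

Along any sequence of parameters converging to $w^\star$ for $\|\cdot\|_0$, these operators converge strongly by (B.2), and so do their inverses. Thus $T_n^*\to T^*$ strongly. The domain of $T_n^*$ has finite dimension, so the convergence holds in norm. By (C.3), there is a deterministic sequence $\epsilon_n\to0$ such that $\|T_n-T\|\le\epsilon_n$ on $E_n$.

**The decomposition.** On $E_n$,

$$Y_{n+1}-\theta=\psi(X_{n+1})+(T_n-T)(\delta_{X_{n+1}}-P)+R_n,\tag{C.4}$$

where

$$R_n=n^{-1}L\big(\Gamma_n^*\Gamma_n+n^{-1}I\big)^{-1}v_n-T_n\big(P_{\widehat w_n}-P-\Gamma_nv_n\big).$$

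By (B.3) and (C.1), $\|R_n\|\le C(n^{-1}+\|v_n\|^{1+\kappa})$ on $E_n$. In particular, $Y_n-\theta-\psi(X_n)\to0$ almost surely. Together with (C.3) and the strong law of large numbers, this proves Theorem 4.1 and the last assertion of Theorem 4.4.

**The remainder and martingale terms.** The condition on $\nu$ means that $\nu(1+\kappa)>1$. Theorem 4.2 with $p=2$ then gives

$$\big(\mathbb E[\|R_n\|^2\mathbf 1_{E_n}]\big)^{1/2}\le C\big(n^{-1}+n^{-\nu(1+\kappa)/2}\big)=o(n^{-1/2}).$$

The variables $\mathbf 1_{E_n}(T_n-T)(\delta_{X_{n+1}}-P)$ are martingale differences bounded by $C\epsilon_n$. Their partial sums are therefore $o(\sqrt n)$ in $L^2$.

Put $Z_1=0$, and let $Z_{n+1}$ equal $Y_{n+1}-\theta$ if $\widehat K_n=K$ and $0$ otherwise. By (C.2), the contributions of the events $E_n^c$ are summable in $L^2$. Summing (C.4) yields

$$\frac1{\sqrt n}\sum_{i\le n}Z_i-\frac1{\sqrt n}\sum_{i\le n}\psi(X_i)\longrightarrow0\quad\text{in }L^2.\tag{C.5}$$

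For $n>\tau$,

$$\overline\theta_n-\theta=\frac1{n-\tau}\Big(\sum_{i\le n}Z_i-\sum_{i\le\tau}Z_i\Big),\qquad\Big\|\sum_{i\le\tau}Z_i\Big\|\le C\tau^{3/2}.$$

The event $\{\tau\le n/2\}$ thus contributes $O(1/n)$ to the mean squared error. On its complement the squared error is $O(n)$, and the probability decreases faster than any power of $n$. This proves Theorem 4.3. Finally, (C.5) and the central limit theorem for the bounded centered variables $\psi(X_i)$ prove Theorem 4.4. ∎
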